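# A Short Proof and a Correction of a Learning Theorem for Large Populations With First-Order Payoff Modifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Hankins, Certório, Jeng and Martins, with one necessary correction. The theorem concerns well-behaved $\delta$-passive learning driven by bounded, counterclockwise dissipative payoffs. These payoffs pass through a stable first-order filter with nonnegative static gain, subject to a $\delta$-passivity condition on its feedthrough term. One identity in a convex cone shows that the correlation function is integrable. It follows that the state–payoff pair approaches the graph of the best response map and that, without a best response component, the state approaches the Nash equilibria of the stationary game. The original theorem also asserts that the state approaches the best responses to the current payoff. We show that this assertion is false; convergence to the graph replaces it.

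## I. Introduction

Agents in a population game [2] often react to an averaged, delayed or anticipated version of their payoffs. Convergence under such dynamic payoffs has been studied through $\delta$-passivity [3], [4] and through counterclockwise dissipativity [5], [6]. Hankins, Certório, Jeng and Martins [1, Theorem 1] combined the two notions to treat payoffs modified by a first-order filter.

The proof in [1] bounds the integral of a correlation function by a chain of estimates involving the filter state. It then shows that this function is Lipschitz along trajectories, invokes Barbălat's lemma, and passes to accumulation points. The estimates are redone, in two ways, for sums of payoff mechanisms. We know of no other proof. The later Lyapunov method of [7] concerns continuous rules and needs a counterclockwise storage function for the whole mechanism, which [1] does not assume.

This paper reads all the passivity hypotheses as membership in one convex cone. The filter equation then places the payoff in that cone, with no estimates to track, and the same argument handles sums. We locate the accumulation points directly, without Barbălat's lemma or Lipschitz continuity of the learning rule.

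Of the three conclusions of [1, Theorem 1], we prove two exactly as stated and under the original hypotheses: the integral bound, and Nash convergence when there is no best response component. The remaining conclusion is false (Example 1), and we prove a corrected form of it (Remark 1).

Our ingredients have precedents. Identity (7) is implicit in the estimates of [1], and its combination $\dot p+\mu p$ is a multiplier of Popov's type [8]. The dwell-time argument in Lemma 1 is the classical idea behind Barbălat's lemma and integral invariance principles [9], [10]. The last step of that lemma follows [6, Theorem 2].

**Notation:** A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, $d(z,\mathbb S):=\inf_{y\in\mathbb S}\|z-y\|$, and $[\tau]_+:=\max\{\tau,0\}$. Boldface letters denote trajectories. An accumulation point of $\mathbf z$ is a limit of $z(t_k)$ with $t_k\to\infty$. By the Bolzano–Weierstrass theorem, a continuous function tends to zero along a bounded trajectory if it vanishes at all its accumulation points.

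## II. Framework and Evolutionary Dynamics

We use the model of [1]. There are $n$ strategies, with payoff vector $p(t)\in\mathbb R^n$ and population state $x(t)$ in the simplex $\mathbb X:=\{x\in[0,1]^n\mid\sum_i x_i=1\}$. Let $\mathscr X$ and $\mathscr P$ be the sets of Lipschitz maps from $[0,\infty)$ to $\mathbb X$ and to $\mathbb R^n$, respectively. Time derivatives are understood almost everywhere.

### A. Learning Rules

The best response map and its graph are

$$\mathfrak B(p):=\arg\max_{x\in\mathbb X}x'p,\qquad \mathbb G:=\{(x,p)\in\mathbb X\times\mathbb R^n\mid x\in\mathfrak B(p)\}.$$

A rule is a continuous map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R^{n\times n}_{\ge0}$ of switching rates. (In [1] it is also locally Lipschitz.) It induces the vector field

$$\mathcal V_i(x,p):=\sum_{j=1}^n\big(x_j\mathcal T_{ji}(x,p)-x_i\mathcal T_{ij}(x,p)\big).\tag{1}$$

**Assumption 1.** The rule is *well-behaved* [11]: for all $(x,p)$,

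$$\mathcal V(x,p)\ne0\implies p'\mathcal V(x,p)>0,\tag{PC}$$

$$\mathcal V(x,p)=0\iff(x,p)\in\mathbb G.\tag{NS}$$

### B. Evolutionary Differential Inclusion

**Definition 1.** Fix $\alpha,\beta\ge0$ with $\alpha+\beta>0$. A solution for the input $\mathbf p\in\mathscr P$ is any $\mathbf x\in\mathscr X$ such that, for almost all $t$,

$$\dot x\in\alpha\big(\mathfrak B(p)-x\big)+\beta\,\mathcal V(x,p).\tag{EDIM}$$

Every vector on the right has the same inner product with $p$, namely the *correlation function*

$$\rho(x,p):=\alpha\big(\max_i p_i-p'x\big)+\beta\,p'\mathcal V(x,p).\tag{2}$$

Both $\max_i p_i-p'x$ and $p'\mathcal V(x,p)$ are continuous, nonnegative, and zero exactly on $\mathbb G$. For the first this is the definition of $\mathfrak B$, and for the second it is Assumption 1. Hence $\rho$ is continuous and

$$\rho\ge0,\qquad\rho^{-1}(0)=\mathbb G,\qquad\rho(x,p)=p'\dot x\ \text{ along solutions}.\tag{3}$$

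## III. Payoff Mechanism and Nash Equilibria

The payoff mechanism is a map $\mathfrak P:\mathscr X\to\mathscr P$, $\mathbf x\mapsto\mathbf p$, built in two stages:

$$\dot q=\mathcal G(q,x),\quad q(0)=0,\qquad u=\mathcal H(q,x),\tag{PDM}$$

$$\dot s=u-\mu s,\quad s(0)=0,\qquad p=\gamma(s+\nu u).\tag{FOPM}$$

The first stage is a payoff dynamics model, written $\mathfrak F:\mathbf x\mapsto\mathbf u$. Its maps $\mathcal G$ and $\mathcal H$ are Lipschitz, so $\mathbf u:[0,\infty)\to\mathbb R^n$ is locally Lipschitz. The second stage is the first-order payoff modification. As in [1], we require throughout that $\mu>0$ and that the static gain $\kappa:=\gamma(\nu+\mu^{-1})$ be nonnegative.

A *closed-loop solution* is a solution $\mathbf x\in\mathscr X$ of (EDIM) for the input $\mathbf p=\mathfrak P(\mathbf x)$. It need not be unique.

**Assumption 2.**

1. There is a Lipschitz *stationary game* $\mathcal F_{\mathfrak P}:\mathbb X\to\mathbb R^n$ such that $p(t)-\mathcal F_{\mathfrak P}(x(t))\to0$ for every $\mathbf x\in\mathscr X$ with $\dot x(t)\to0$.
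2. There is $M$ such that $\|u(t)\|\le M$ for all $t\ge0$ and $\mathbf x\in\mathscr X$.

Assumption 2.2 gives $\|s(t)\|\le M/\mu$, so $\mathbf p$ is bounded.

**Definition 2.** The Nash equilibria of the stationary game form the closed set

$$\mathbb{NE}(\mathcal F_{\mathfrak P}):=\{x\in\mathbb X\mid(x,\mathcal F_{\mathfrak P}(x))\in\mathbb G\}.$$

## IV. Passivity Concepts and a Convex Cone

### A. Counterclockwise Dissipativity and $\delta$-Passivity

These notions originate in [5] and [3]. We use the versions in [1].

**Definition 3.** The map $\mathfrak F$ is *counterclockwise dissipative* (CCW) if

$$\inf_{T>0,\ \mathbf x\in\mathscr X}\int_0^T\dot u'x\,dt>-\infty.$$

**Definition 4.** The map $\mathfrak F$ is *$\delta$-passive* if $\inf_{T>0}\int_0^T\dot u'\dot x\,dt>-\infty$ for each $\mathbf x\in\mathscr X$, and *$\delta$-antipassive* if $-\mathfrak F$ is $\delta$-passive. The inclusion (EDIM) is *$\delta$-passive* if $\inf_{T>0}\int_0^T\dot p'\dot x\,dt>-\infty$ for each $\mathbf p\in\mathscr P$ and each corresponding solution $\mathbf x$.

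### B. The Cone

For $\mathbf x\in\mathscr X$, let

$$\mathscr C_{\mathbf x}:=\Big\{\mathbf v:[0,\infty)\to\mathbb R^n\text{ locally integrable}\ \Big|\ \sup_{T>0}\int_0^Tv'\dot x\,dt<\infty\Big\}.$$

This set is closed under sums and nonnegative multiples. Each passivity notion supplies one of its elements.

- **(C1)** If (EDIM) is $\delta$-passive and $\mathbf x$ is a solution for $\mathbf p$, then $-\dot{\mathbf p}\in\mathscr C_{\mathbf x}$.
- **(C2)** If $\mathfrak F$ is $\delta$-antipassive, then $\dot{\mathbf u}\in\mathscr C_{\mathbf x}$. If it is $\delta$-passive, then $-\dot{\mathbf u}\in\mathscr C_{\mathbf x}$.
- **(C3)** If $\mathfrak F$ is CCW and $\mathbf u$ is bounded, then $\mathbf u\in\mathscr C_{\mathbf x}$.

The first two restate Definition 4. The third holds because $\int_0^Tu'\dot x\,dt=[u'x]_0^T-\int_0^T\dot u'x\,dt$.

## V. Main Results

**Lemma 1.** Let $\mathcal T$ be well-behaved, and let $\mathbf x$ solve (EDIM) for a bounded input $\mathbf p\in\mathscr P$. If $\mathbf p\in\mathscr C_{\mathbf x}$, then

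$$\int_0^\infty\rho\big(x(t),p(t)\big)\,dt<\infty,\tag{4}$$

$$\lim_{t\to\infty}d\big((x(t),p(t)),\mathbb G\big)=0.\tag{5}$$

If also $\alpha=0$ and $\mathbf p=\mathfrak P(\mathbf x)$ for a map $\mathfrak P:\mathscr X\to\mathscr P$ satisfying Assumption 2.1, then

$$\lim_{t\to\infty}d\big(x(t),\mathbb{NE}(\mathcal F_{\mathfrak P})\big)=0.\tag{6}$$

**Proof:** By (3), the hypothesis $\mathbf p\in\mathscr C_{\mathbf x}$ is exactly (4).

The trajectory $\mathbf z:=(\mathbf x,\mathbf p)$ is bounded and has a Lipschitz constant $L>0$. Suppose that an accumulation point $z^\star$ lies outside $\mathbb G$. Then there are $\varepsilon,r>0$ such that $\rho\ge\varepsilon$ within distance $2r$ of $z^\star$. At arbitrarily late times $t$ the trajectory is within $r$ of $z^\star$, and it then stays within $2r$ until time $t+r/L$. For these $t$ we have $\int_t^\infty\rho\ge\varepsilon r/L$, contradicting (4). So every accumulation point lies in $\mathbb G$, which gives (5).

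By (NS), $\mathcal V$ therefore vanishes at every accumulation point. If $\alpha=0$, it follows that $\dot x=\beta\mathcal V(z)\to0$. Assumption 2.1 then gives $p^\star=\mathcal F_{\mathfrak P}(x^\star)$ at each accumulation point $(x^\star,p^\star)\in\mathbb G$. Hence $x^\star\in\mathbb{NE}(\mathcal F_{\mathfrak P})$, which gives (6). $\square$

**Theorem 1** ([1, Theorem 1], corrected)**.** Let $\mathcal T$ be well-behaved and (EDIM) be $\delta$-passive. Let $\mathfrak P$ be as in §III, with Assumption 2 in force and $\mathfrak F$ CCW. Assume one of the following:

1. $\gamma\nu>0$ and $\mathfrak F$ is $\delta$-antipassive;
2. $\gamma\nu<0$ and $\mathfrak F$ is $\delta$-passive;
3. $\gamma\nu=0$.

Then every closed-loop solution satisfies (4) and (5). If $\alpha=0$, it also satisfies (6).

**Proof:** Eliminating $s$ from (FOPM) gives

$$\mu p=(-\dot p)+\gamma\nu\,\dot u+\mu\kappa\,u.\tag{7}$$

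The three terms on the right belong to $\mathscr C_{\mathbf x}$ by (C1), (C2) and (C3), respectively, the last because $\mu\kappa\ge0$. Since $\mu>0$, we get $\mathbf p\in\mathscr C_{\mathbf x}$, and Lemma 1 applies. $\square$

The next statement contains both parts of [1, Corollary 1], with the same correction.

**Corollary 1.** Let $\mathcal T$ be well-behaved, let (EDIM) be $\delta$-passive, and fix $\mu>0$. Let $\mathfrak P=\sum_{k=1}^m\mathfrak P_k$, where each $\mathfrak P_k:\mathscr X\to\mathscr P$ is either

- (i) a CCW, $\delta$-antipassive PDM with bounded outputs and a stationary game, or
- (ii) a mechanism as in Theorem 1, with this value of $\mu$.

Then the conclusions of Theorem 1 hold, with $\mathcal F_{\mathfrak P}=\sum_k\mathcal F_{\mathfrak P_k}$.

**Proof:** Put $\mathbf p^k:=\mathfrak P_k(\mathbf x)$. Each $\dot{\mathbf p}^k+\mu\mathbf p^k$ lies in $\mathscr C_{\mathbf x}$ by (C2) and (C3), applied directly in case (i) and through (7) in case (ii). By (C1), so does $\mu\mathbf p=-\dot{\mathbf p}+\sum_k(\dot{\mathbf p}^k+\mu\mathbf p^k)$. Boundedness and Assumption 2.1 pass to sums, so Lemma 1 applies. $\square$

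**Remark 1 (The correction).** In place of (5), Lemma 1 and Theorem 1 of [1] assert

$$\lim_{t\to\infty}d\big(x(t),\mathfrak B(p(t))\big)=0.\tag{8}$$

The argument there shows that all accumulation points lie in $\mathbb G$, which is (5). This does not imply (8), because $d(x,\mathfrak B(p))$ is discontinuous where the largest payoffs tie. Two forms of (8) do follow from (5).

- We always have $\max_ip_i(t)-p'(t)x(t)\to0$, since this function is continuous and vanishes on $\mathbb G$. Thus, for each $\varepsilon>0$, the state is eventually an $\varepsilon$-best response to the current payoff.
- The limit (8) itself holds if every accumulation point of $\mathbf p$ has a unique largest entry. Indeed, if $t_k\to\infty$ and $(x(t_k),p(t_k))\to(x^\star,p^\star)$, then $\mathfrak B(p(t_k))=\{x^\star\}$ for large $k$.

## VI. Examples

The proofs above do not depend on this section. It shows that, under the hypotheses of Theorem 1, (8) can fail, and so can (6) when $\alpha>0$.

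Both examples take $u=Ax$ with $A$ symmetric, $\gamma=\mu=1$ and $\nu=0$, so that

$$\dot p=Ax-p,\qquad p(0)=0.\tag{9}$$

This mechanism meets the requirements of Theorem 1, case 3. The signals $\mathbf u$, $\mathbf p$ and $\dot{\mathbf p}$ are bounded. The map $\mathfrak F$ is CCW because $\dot u'x=\frac{d}{dt}\frac12x'Ax$. The stationary game is $Ax$, because $e:=p-Ax$ obeys $\dot e=-e-A\dot x$. We check $\delta$-passivity of (EDIM) by standard computations [3], [12], [13].

**Example 1 (Failure of (8)).** Let $n=2$, $Ax=(x_2,x_1)'$, $\alpha=0$ and $\beta=1$, with Smith's rule $\mathcal T_{ij}=[p_j-p_i]_+$ [12]. Writing $w:=p_1-p_2$, we have

$$\mathcal V_1=-\mathcal V_2=x_2[w]_+-x_1[-w]_+,\qquad\rho=w\mathcal V_1=x_2[w]_+^2+x_1[-w]_+^2.$$

Both expressions vanish exactly on $\mathbb G$, and $\rho\ge0$, so the rule is well-behaved. For any input in $\mathscr P$, differentiation along a solution gives $\dot\rho=2\dot p'\dot x-|w|\rho$. Hence $\int_0^T\dot p'\dot x\,dt\ge-\frac12\rho(x(0),p(0))$, and (EDIM) is $\delta$-passive.

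The only Nash equilibrium is $(\frac12,\frac12)'$, so $x(t)\to(\frac12,\frac12)'$ by Theorem 1. In terms of $y:=x_1-x_2$, the closed loop satisfies

$$\dot y=w-|w|\,y,\qquad\dot w=-y-w.$$

Start from $x(0)=(1,0)'$, that is, from $(y,w)=(1,0)$. The vector field is locally Lipschitz and vanishes at the origin, so the solution never reaches the origin. Consequently $w$ cannot vanish on an interval, since $y=-\dot w-w$ would vanish there too.

There are thus arbitrarily late times at which $w(t)\ne0$, and at those times $\mathfrak B(p(t))$ is a single vertex of $\mathbb X$. Therefore

$$\limsup_{t\to\infty}d\big(x(t),\mathfrak B(p(t))\big)=1/\sqrt2.$$

**Example 2 (Failure of (6) for $\alpha>0$).** Let $n=3$, $Ax=(x_3,-x_3,x_1-x_2)'$, $\alpha=1$ and $\beta=0$.

To check $\delta$-passivity, take any input and any solution. For almost every $t$ we have $\hat x:=x(t)+\dot x(t)\in\mathfrak B(p(t))$. The nonnegative function $\tau\mapsto\max_ip_i(\tau)-p'(\tau)\hat x$ then vanishes at $\tau=t$, so $\frac d{dt}\max_ip_i=\dot p'(x+\dot x)$ almost everywhere. It follows that $\dot\rho=\dot p'\dot x-\rho$, and hence $\int_0^T\dot p'\dot x\,dt\ge-\rho(x(0),p(0))$.

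Now put $y(t):=\frac13(\cos t-\sin t-1)$ and

$$x(t):=\Big(\frac{1+y(t)}2,\ \frac{1-y(t)}2,\ 0\Big)',\qquad p(t):=\Big(0,\ 0,\ \frac{\cos t-1}3\Big)'.$$

This pair satisfies (9), and strategies 1 and 2 are optimal at all times. Both $y$ and $y+\dot y=-\frac13(1+2\sin t)$ stay in $[-1,1]$. Hence $x\in\mathbb X$ and $x+\dot x\in\mathfrak B(p)$, so $\mathbf x$ is a closed-loop solution.

At the times $2\pi k-\pi/4$, $k\ge1$, the state returns to one and the same point, with $y=(\sqrt2-1)/3>0$. There $Ax=(0,0,y)'$ and $x_3=0$, so this point lies outside the closed set $\mathbb{NE}(\mathcal F_{\mathfrak P})$. Thus (6) fails.

## VII. Conclusions

The passivity hypotheses of [1] place three signals in one convex cone, and the payoff is a conic combination of them. Together with a dwell-time argument, this yields the integral bound, convergence to the best response graph and, for $\alpha=0$, Nash equilibrium learning. Under these hypotheses, convergence to the graph cannot be strengthened to (8), and the restriction $\alpha=0$ cannot be dropped from (6).
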